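\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cA}{\mathcal{A}}

\title{Risk Estimation in a Markov Cost Process:\\
Lower Bounds by the Pigeonhole Principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short proofs of the minimax lower bounds of Thoppe, Prashanth and Bhat
for estimating the Value-at-Risk (VaR), Conditional Value-at-Risk (CVaR), mean
and variance of the discounted cost of a Markov cost process. Their main bound
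follows from Markov's inequality and the pigeonhole principle. The argument
even gives the exact minimax values: for a positive discount factor, the error
probability is $1$ and the expected error is infinite. Like the original, it
uses large costs, and the statement cannot hold without them. A second short
argument proves their other lower bound, with better constants, using only the
costs $0$ and $4$. It shows that $\Omega(\epsilon^{-2}\ln(1/\delta))$ samples
are needed even for bounded deterministic costs.
\end{abstract}

\section{Introduction}
Evaluating a fixed policy in discounted reinforcement learning amounts to
studying the total discounted cost of a Markov Cost Process (MCP). When rare
bad outcomes matter, the mean of this cost is a poor summary, and one turns to
a risk measure such as the variance, VaR or CVaR \cite{rockafellar}. For a
random variable $X$ and a level $\alpha\in(0,1)$, the last two are
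\begin{equation}\label{e:defn}
 v_\alpha(X)=\inf\{z:\bP\{X\le z\}\ge\alpha\},\qquad
 c_\alpha(X)=v_\alpha(X)+\frac{\E[(X-v_\alpha(X))^+]}{1-\alpha}.
\end{equation}

Thoppe, Prashanth and Bhat \cite{thoppe} gave an $\Omega(\epsilon^{-2})$ lower
bound on the number of samples needed to estimate these quantities to accuracy
$\epsilon$. Their result has two forms: Theorem~3.1 for deterministic costs and
Theorem~3.4 for stochastic costs.\footnote{All references to statements and
proofs in \cite{thoppe} are to the arXiv version.} We reprove both in full,
from first principles. Their upper bounds are not revisited here.

\begin{table}[ht]
\centering
\caption{Lower bounds on the minimax error after $n$ steps. The first row
concerns VaR and CVaR; the others also cover the mean and variance. In the
third row, $K=6$ for the variance and $K=2$ otherwise. The second row assumes
that the discount factor $\gamma$ is positive; at $\gamma=0$ the first row
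is zero.}
\label{tab:summary}
\medskip
\small
\begin{tabular}{llll}
\toprule
\textbf{Reference} & \textbf{Error probability} & \textbf{Range of $\epsilon$}
& \textbf{Expected error}\\
\midrule
\cite[Theorem 3.1]{thoppe} & $e^{-n\epsilon^2\ln\alpha\ln\gamma}$
& $\epsilon>0$ & $e^{-\ln\alpha\ln\gamma}/\sqrt n$\\
Theorem~\ref{thm:main} here & $1$ & $\epsilon>0$ & $\infty$\\
\midrule
\cite[Theorem 3.4]{thoppe} & $\frac12e^{-2\epsilon\sqrt{Kn}}$
& $\epsilon\le 1/(2\sqrt{Kn})$ & $1/(8\sqrt{Kn})$\\
Theorem~\ref{thm:bounded} here
& $\frac12\bigl(1-\sqrt{1-(1-\epsilon^2)^n}\bigr)$
& $\epsilon\le1/2$ & $1/(8\sqrt n)$\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:summary} lists the bounds. Our contributions are as follows.
\begin{enumerate}
\item \textbf{A counting proof of the main bound}: Suppose that each step
incurs a cost with a small probability $p$. The risk is positive and tends to
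$0$ with $p$, so it takes infinitely many values. An algorithm that has seen no
cost has only finitely many possible answers. Once the cost is scaled up, some
value of the risk is far from all of these answers.

\item \textbf{Bounded costs}: For the second bound, we evaluate the risk at two
values of $p$ where it is obvious, and subdivide the interval between them.
Some piece must carry a large share of the change in risk, and its endpoints
are hard to tell apart. This also gives the dependence on the confidence level
asked for in \cite[Remark~4.7]{thoppe}.
\end{enumerate}

The closest work is \cite{thoppe}, which contains the only earlier proofs of
these theorems that we know of. Its first proof poses an optimization problem
with a VaR constraint, and finds a feasible point by estimating the
distribution function of the discounted cost. Its second proof uses a different
instance, with Gaussian costs. It relies on Gaussian risk formulas, a simulation
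of each stage cost by two copies of the discounted cost, Pinsker's inequality,
and two Kullback--Leibler computations. We need none of these steps, and one
family of instances serves for both theorems and all four risk measures.

Several of our ingredients are borrowed. The two-state chain, and the event that
its costly state is never visited, come from Metelli, Mutti and Restelli
\cite{metelli} and from \cite{thoppe}. The principle that a rare, large value
defeats every estimator goes back to Bahadur and Savage \cite{bahadur}; see also
the scaled Bernoulli construction in \cite[Theorem~3.1]{devroye}. Our second
proof ends with Le~Cam's two-point method in its Hellinger form
\cite[Theorem~2.2]{tsybakov}, which we prove where it is used. Its subdivision
step says that the Hellinger modulus of continuity of Donoho and Liu
\cite{donoho} is at least linear; for affine functionals, compare
\cite[Proposition~3]{polyanskiy}. What we add is the observation that, with
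these ideas, almost nothing needs to be known about the distribution of the
discounted cost.

Section~\ref{sec:pb} sets up the problem and the instances.
Section~\ref{sec:lb} states the bounds, Section~\ref{sec:proofs} proves them,
and Section~\ref{sec:conclusions} concludes.

\section{Problem Formulation and Preliminaries}\label{sec:pb}
We work in the model of \cite{metelli,thoppe}.

\textbf{Notations}: An MCP $(M,f)$ consists of a Markov chain $M=(\cS,P,\nu)$
and a cost function $f$. The state space $\cS$ lies in a fixed set $\cU$, the
transition kernel is $P$, and the initial law is $\nu$. In state $s_t$, the
process incurs a cost $f_t$ drawn from the law $f(s_t)$. Fix a discount factor
$\gamma\in[0,1)$, and let $\cM$ be the class of MCPs for which
$D=\sum_{t\ge0}\gamma^tf_t$ converges in distribution. Throughout, $\eta$ is
the mean, the variance, $v_\alpha$ or $c_\alpha$, and $\eta(M,f)=\eta(D)$.

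\begin{definition}[Risk Estimation Algorithm]
An algorithm $\cA$ watches the process for $n\ge1$ steps. At each time $t$, its
reset policy draws a bit $Y_t$ whose law may depend on everything observed so
far. The state $s_{t+1}$ is drawn from $\nu$ if $Y_t=1$, and from
$P(\cdot|s_t)$ otherwise. The estimate $\hat\eta_n$ is a real-valued function
of the observations $(s_t,f_t,Y_t)_{t<n}$.
\end{definition}

\textbf{Setup}: There are two cost models. With \emph{deterministic costs},
each $f(s)$ is a number and, as in \cite{thoppe}, $\cU$ has at least two
elements. In this model we also give the algorithm the whole function $f$, which
can only help it. With \emph{stochastic costs}, the algorithm sees the sampled
costs but not their laws.

\textbf{Research Goals}: In each model, we seek lower bounds on
\[
 R_n(\epsilon)=\inf_{\cA}\sup_{(M,f)\in\cM}
 \bP\{|\hat\eta_n-\eta(M,f)|\ge\epsilon\},\qquad
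 E_n=\inf_{\cA}\sup_{(M,f)\in\cM}\E|\hat\eta_n-\eta(M,f)|.
\]
By Markov's inequality, $E_n\ge\epsilon R_n(\epsilon)$ for every $\epsilon>0$.

\begin{definition}[Coin Process]
Let $p\in[0,1]$ and $\lambda>0$. With deterministic costs, the coin process has
two states $A$ and $B$, and
\[
 \nu(A)=P(A|A)=P(A|B)=p,\qquad f(A)=\lambda,\qquad f(B)=0.
\]
With stochastic costs, it has one state, whose cost is $\lambda$ with
probability $p$ and $0$ otherwise.
\end{definition}

In both cases a reset has no effect, and $f_t=\lambda X_t$ for independent
Bernoulli$(p)$ variables $X_t$. Once $\cA$ and $\lambda$ are fixed, the estimate
is a function of the bits $(X_t,Y_t)_{t<n}$, and this function is the same for
all $p$. The process lies in $\cM$, with $D=\lambda Z_p$, where
\begin{equation}\label{e:Z}
 Z_p=\sum_{t\ge0}\gamma^tX_t,\qquad
 \E Z_p=\frac{p}{1-\gamma},\qquad
 \Var Z_p=\frac{p(1-p)}{1-\gamma^2}.
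\end{equation}

\section{Lower Bounds: Risk Estimation Error}\label{sec:lb}
Both theorems below hold in both cost models, for all four risk measures, and
for every $\alpha\in(0,1)$ and $n\ge1$.

\subsection{Unrestricted Costs}

\begin{theorem}[Minimax Lower Bound]\label{thm:main}
If $\gamma\in(0,1)$, then $R_n(\epsilon)=1$ for every $\epsilon>0$, and
$E_n=\infty$. In particular, for every $\gamma\in[0,1)$ and $\epsilon>0$,
\begin{equation}\label{e:tpb1}
 R_n(\epsilon)\ge
 \exp\Bigl[-n\epsilon^2\ln\frac1\alpha\,\ln\frac1\gamma\Bigr],\qquad
 E_n\ge\frac{\exp[-\ln\alpha\ln\gamma]}{\sqrt n}.
\end{equation}
\end{theorem}
\begin{proof}
See Section~\ref{sec:proof-main}.
\end{proof}

\begin{remark}
For VaR and CVaR with deterministic costs, \eqref{e:tpb1} is
\cite[Theorem~3.1]{thoppe}. Any proof of it for $\gamma>0$ must use arbitrarily
large costs. Indeed, if the costs are restricted to $[-C,C]$, the estimate $0$
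never fails for $\epsilon>C/(1-\gamma)$, whereas the first bound in
\eqref{e:tpb1} is positive.
\end{remark}

\begin{remark}
The first bound in \eqref{e:tpb1} tends to $1$ as $\epsilon\to0$ when
$\gamma>0$. A fixed pair of instances cannot give more than $1/2$, since an
algorithm can use a random reset bit to guess between the two answers. The
two-instance argument of \cite[Section~5.1]{thoppe} does produce a factor
$1/2$, which is omitted from its conclusion. Using many instances lets us prove
the bound as stated.
\end{remark}

\subsection{Bounded Costs}
For $\gamma>0$, Theorem~\ref{thm:main} also implies the inequalities of
\cite[Theorem~3.4]{thoppe}. The purpose of that theorem, however, is to avoid
costs whose mean grows as $\epsilon\to0$. The next result keeps this feature,
bounds the costs themselves, and includes $\gamma=0$.

\begin{theorem}[Lower Bound for Bounded Costs]\label{thm:bounded}
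Let $\gamma\in[0,1)$. Even if the suprema are restricted to MCPs with costs in
$\{0,4\}$, we have, for every $\epsilon\in(0,1/2]$,
\begin{equation}\label{e:bounded}
 R_n(\epsilon)\ge\frac{1-\sqrt{1-(1-\epsilon^2)^n}}{2},\qquad
 E_n\ge\frac1{8\sqrt n}.
\end{equation}
In particular, for every $K\ge1$ and $\epsilon\in(0,1/(2\sqrt{Kn})]$,
\begin{equation}\label{e:tpb2}
 R_n(\epsilon)\ge\frac12\exp\bigl(-2\sqrt{Kn\epsilon^2}\bigr),\qquad
 E_n\ge\frac1{8\sqrt{Kn}}.
\end{equation}
\end{theorem}
\begin{proof}
See Section~\ref{sec:proof-bounded}.
\end{proof}

\begin{remark}
With stochastic costs, \cite[Theorem~3.4]{thoppe} is \eqref{e:tpb2} with $K=6$
for the variance and $K=2$ for the other three risk measures.
\end{remark}

\begin{remark}
Since $1-\sqrt{1-u}\ge u/2$ on $[0,1]$ and $1-\epsilon^2\ge e^{-2\epsilon^2}$
for $\epsilon\le1/2$, \eqref{e:bounded} gives
$R_n(\epsilon)\ge\frac14e^{-2n\epsilon^2}$. Accuracy $\epsilon\le 1/2$ with
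confidence $1-\delta$ therefore requires
\[
 n\ge\frac{1}{2\epsilon^2}\ln\frac1{4\delta}.
\]
Thus the accuracy scales as $\sqrt{\ln(1/\delta)}$, as it does in the CVaR upper
bound for bounded costs in \cite[Theorem~4.4]{thoppe}. This removes the mismatch
in $\delta$ noted in \cite[Remark~4.7]{thoppe}.
\end{remark}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof-main}
\begin{proof}
For $\gamma=0$, both right-hand sides in \eqref{e:tpb1} are $0$. So let
$\gamma>0$, and fix an algorithm, $\epsilon>0$ and $q\in(0,1)$.
\begin{enumerate}
\item \textbf{The risk is positive and vanishes with $p$}: Let $p\in(0,1)$ and
$v=v_\alpha(Z_p)$. By \eqref{e:defn}, $\bP\{Z_p\le v\}\ge\alpha$ and
$\bP\{Z_p\ge v\}\ge1-\alpha$. Almost surely some $X_t$ equals $1$, so $Z_p>0$,
and the first inequality gives $v>0$. The second, with Markov's inequality,
gives $v\le\E Z_p/(1-\alpha)$. Since $(Z_p-v)^+\le Z_p$,
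\[
 0<v_\alpha(Z_p)\le c_\alpha(Z_p)\le\frac{2\,\E Z_p}{1-\alpha}.
\]
Together with \eqref{e:Z}, this shows for all four risk measures that
$\eta(Z_p)$ is positive and tends to $0$ as $p\to0$. Hence it takes infinitely
many values as $p$ ranges over $(0,q)$.

\item \textbf{Separating the instances}: Choose $2^n+1$ values of $p$ in
$(0,q)$ with distinct $\eta(Z_p)$. Scaling the cost by $\lambda$ multiplies the
risk by $\lambda$, or by $\lambda^2$ for the variance. Fix $\lambda$ so large
that the $2^n+1$ targets $\eta(\lambda Z_p)$ are pairwise at least $2\epsilon$
apart.

\item \textbf{Counting the answers}: On the event $X_0=\dots=X_{n-1}=0$, the
estimate is determined by the $n$ reset bits. It therefore belongs to a set of
at most $2^n$ numbers that does not depend on $p$. Each of these numbers is at
distance less than $\epsilon$ from at most one target. So some target is at
distance at least $\epsilon$ from all of them. On the corresponding coin
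process, the algorithm fails with probability at least $(1-p)^n\ge(1-q)^n$.
\end{enumerate}
Letting $q\to0$ gives $R_n(\epsilon)=1$. Then $E_n\ge\epsilon$ for every
$\epsilon>0$, so $E_n=\infty$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:bounded}}\label{sec:proof-bounded}
\begin{proof}
Fix an algorithm and $\epsilon\in(0,1/2]$. We use the coin processes with
$\lambda=4$ and $p=\sin^2\theta$ for $\theta\in[0,\pi/2]$, and write
$g(\theta)$ for their risk.
\begin{enumerate}
\item \textbf{Finding two instances}: We have $g(0)=0$. For the mean, VaR and
CVaR, put $\theta_*=\pi/2$, where $D$ is the constant $4/(1-\gamma)$. For the
variance, put $\theta_*=\pi/4$, where $\Var D=4/(1-\gamma^2)$ by \eqref{e:Z}.
In every case $g(\theta_*)\ge4$. Cut $[0,\theta_*]$ into
$m=\lfloor2/\epsilon\rfloor$ equal pieces. As $m\ge4$, we have
$m\ge\frac45(m+1)>\frac{8}{5\epsilon}>\frac{\pi}{2\epsilon}$. The increments of
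$g$ over the pieces sum to at least $4$, so some piece $[\theta,\theta']$
satisfies
\begin{equation}\label{e:pair}
 g(\theta')-g(\theta)\ge\frac4m\ge2\epsilon,\qquad
 \theta'-\theta\le\frac{\pi}{2m}\le\epsilon.
\end{equation}

\item \textbf{Comparing the observations}: Let $Q$ and $Q'$ be the laws of
$(X_t,Y_t)_{t<n}$ at $\theta$ and $\theta'$. For $x,y\in\{0,1\}^n$,
\[
 Q(x,y)=r(y|x)\prod_{t<n}(\sin^2\theta)^{x_t}(\cos^2\theta)^{1-x_t},
\]
where $r(y|x)$ is the product of the probabilities that the reset policy gives
to the successive bits of $y$. The same $r$ appears in $Q'$, and
$\sum_yr(y|x)=1$. Hence
\[
 \sum_{x,y}\sqrt{Q(x,y)Q'(x,y)}
 =(\sin\theta\sin\theta'+\cos\theta\cos\theta')^n
 =\cos^n(\theta'-\theta)\ge(1-\epsilon^2)^{n/2}.
\]

\item \textbf{Bounding the error}: Let $G=\{|\hat\eta_n-g(\theta)|<\epsilon\}$,
$a=Q(G^c)$ and $b=Q'(G)$. The algorithm fails with probability $a$ at $\theta$
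and, by \eqref{e:pair}, with probability at least $b$ at $\theta'$. Apply the
Cauchy--Schwarz inequality to the sum above on $G$ and on $G^c$, and then to the
two resulting terms:
\[
 (1-\epsilon^2)^{n/2}\le\sqrt{b(1-a)}+\sqrt{a(1-b)}\le\sqrt{(a+b)(2-a-b)}.
\]
Thus $(1-a-b)^2\le1-(1-\epsilon^2)^n$. Since $\max\{a,b\}\ge(a+b)/2$, the first
bound in \eqref{e:bounded} follows.
\end{enumerate}
As $(1-\epsilon^2)^n\ge1-n\epsilon^2$, we get
$R_n(\epsilon)\ge\frac12(1-\epsilon\sqrt n)$. Taking $\epsilon=1/(2\sqrt n)$ in
$E_n\ge\epsilon R_n(\epsilon)$ gives $E_n\ge1/(8\sqrt n)$. Finally, if $K\ge1$
and $u=\epsilon\sqrt{Kn}\le1/2$, then $1-\epsilon\sqrt n\ge1-u\ge e^{-2u}$,
which gives \eqref{e:tpb2}.
\end{proof}

\section{Conclusions}\label{sec:conclusions}
Both lower bounds of \cite{thoppe} follow from pigeonhole arguments on a process
of independent coin tosses. With unrestricted costs and $\gamma>0$, no sample
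size gives a uniform guarantee. With bounded costs, the rate
$\Omega(\epsilon^{-2}\ln(1/\delta))$ follows from the risk taking different
values on two coin processes. We have not tried to optimize the dependence of
this rate on $\alpha$ and $\gamma$.

\end{document}
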